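# A Load Compression Method for Non-Fickian Flows with General Memory Kernels: Quasi-Optimality and the Rank of the History

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast solvers for parabolic equations with memory compress either the kernel, which must then have structure, or the solution history, which must then have low rank. We compress instead the load that the past exerts on the future, using randomized sketches. We treat linear problems with a measurable, weakly singular kernel $K(t,s)$, discretized with $m$ finite element unknowns and $N$ sufficiently small uniform backward Euler steps. With rank parameter $r$, the method stores $O(r(m\log N+N))$ numbers. For convolution kernels, the memory term costs $O(rN\log N\,(m+\log N))$ operations. The root-mean-square deviation from the uncompressed scheme is bounded by the *product* of the errors of kernel compression and history compression. Up to factors $O(\log N)$ in stored vectors and in error, the method competes with every evaluation of the memory term that stores $r$ vectors and stays accurate when snapshots are replaced by zero.

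We then determine how far the low-rank assumption holds. For finite-energy initial data and bounded forcing with values in a fixed finite-dimensional space, the history has rank at most $\exp(C\sqrt{L\log L})$ at accuracy $\varepsilon$. Here $L=\log(N/\varepsilon)$ for the discrete solution and, under elliptic regularity, $L=\log(1/\varepsilon)$ for the exact solution. A variable-order fractional example of any prescribed finite smoothness shows that the latter bound is sharp up to the constant $C$.

## 1 Introduction

Flow through a heterogeneous porous medium can depend on its whole past. A standard model of this non-Fickian behaviour is
$$
u_t+\mathcal Au+\int_0^tK(t,s)\,\mathcal Bu(s)\,ds=f\ \text{ in }\Omega\times(0,T],\qquad u|_{\partial\Omega}=0,\qquad u(0)=u_0. \tag{1.1}
$$
Here $\Omega\subset\mathbb R^d$ is a bounded polyhedral domain, $\mathcal A=-\nabla\cdot(a\nabla)+a_0$ is symmetric and uniformly elliptic with $a_0\ge0$, and $\mathcal B$ is a linear differential operator of order at most two. We assume only that the kernel is Borel measurable and that, for some $\beta>0$,
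$$
|K(t,s)|\le M(t-s)^{\beta-1},\qquad 0\le s<t\le T. \tag{1.2}
$$
This covers weakly singular convolution kernels. It also covers the variable-order kernel
$$
K(t,s)=\frac{(t-s)^{-\alpha(t)}}{\Gamma(1-\alpha(t))},\qquad 0\le\alpha(t)\le\alpha^*<1. \tag{1.3}
$$

Direct time stepping needs $O(mN)$ storage and $O(mN^2)$ work. For convolution kernels, the FFT method of Hairer, Lubich and Schlichte [12] reduces the work but keeps the whole history. Storage is usually reduced by compressing the kernel, through contour integrals [18], sums of exponentials [14] or hierarchical matrices [9]. These methods accept arbitrary data but need a kernel with analytic structure.

Chen, Zhang and Zuo [3] took the opposite route and compressed the solution by the incremental SVD [2]. Their method accepts any kernel. It needs $O((m+N)r)$ storage and $O(mNr+rN^2)$ work, where the rank $r$ of the solution is *assumed* to be small. They tested it on (1.3) and left the analysis of that case open. Their sequel [4] names the low-rank assumption and the term $rN^2$ as limitations, and proposes combining history compression with kernel-based acceleration as future work.

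In this paper we address these questions with three results.

1. **One method that exploits both kinds of structure (Theorem 1).** Its only parameter is a rank. For small time steps, its root-mean-square error is bounded by the product of the kernel compression error and the history compression error. It is also within logarithmic factors of a benchmark, defined in Section 5.1, that includes both families of methods. The bounds account for the feedback of compression errors into later steps.
2. **The low-rank assumption holds for all kernels (1.2) (Theorem 2).** For finite-energy initial data and bounded forcing of finite rank, the rank is at most $\exp(C\sqrt{L\log L})$, with $L$ as in the abstract. The discrete bound is independent of the mesh. The continuous bound uses elliptic regularity.
3. **The continuous bound is sharp up to $C$ (Theorem 3).** It is attained for (1.3) with $f=0$ and a single sine mode as initial value. The order $\alpha$ and the coefficient of $\mathcal B$ can be arbitrarily close to constants in any fixed $C^\kappa$. Thus no method that represents the history accurately in a fixed subspace can guarantee a polylogarithmic number of vectors.

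Several ingredients are borrowed. Treating the future load as the state of a material is the minimal-state idea of viscoelasticity [7]. The dyadic splitting goes back to [12]. The sketch comes from [5, 19] and was used for low-rank time stepping in [15]. The separable approximation in Lemma 7 is of a kind familiar for Sylvester equations [11].

Low-rank bounds for multiterm Sylvester equations appear in [1, 13]. In [13] the rank is multiplied at each term of a Neumann series, and we offset this growth by the compactness of the memory operator. Widths under holomorphic maps are studied in [6, 17], and [17] shows that exponential decay need not survive. Those results concern parametric families, whereas Theorem 3 concerns one trajectory of one linear equation. Its proof uses biorthogonal functions in the spirit of [10] and a determinant argument related to [8].

Sections 2 and 3 recall the discretization and the sketch. Section 4 presents the method, and Section 5 estimates its error. Sections 6 and 7 prove the upper and lower rank bounds.

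## 2 The finite element method for integro-differential equations

Let $(\cdot,\cdot)$ and $\|\cdot\|$ be the inner product and norm of $L^2(\Omega)$. Let $\mathscr A$ and $\mathscr B$ be the bilinear forms of $\mathcal A$ and $\mathcal B$, and put $\|v\|_a^2=\mathscr A(v,v)$. Let $V_h\subset H_0^1(\Omega)$ be a Lagrange space of fixed degree with $m$ nodes on a shape-regular mesh.

Let $N\ge2$ be a power of two, $\Delta t=T/N$ and $t_n=n\Delta t$. We use the scheme of [3, Example 3]: given $u_h^0$, find $u_h^n\in V_h$ such that
$$
(\partial_t^+u_h^n,v)+\mathscr A(u_h^n,v)+\mathscr B\Big(w_{nn}u_h^n+\sum_{j=1}^{n-1}w_{nj}u_h^j,\,v\Big)=(f^n,v)\quad\forall v\in V_h, \tag{2.1}
$$
where
$$
\partial_t^+u_h^n=\frac{u_h^n-u_h^{n-1}}{\Delta t},\qquad w_{nj}=\int_{t_{j-1}}^{t_j}K(t_n,s)\,ds .
$$

For a sequence $v=(v^1,\dots,v^N)$ in $V_h$, set
$$
\|v\|_{\ell^2}^2=\Delta t\sum_n\|v^n\|_a^2,\qquad d_r(v)=\inf_{\dim S\le r}\|v-\Pi_Sv\|_{\ell^2},
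$$
where $\Pi_S$ is the $\mathscr A$-orthogonal projection onto $S\subset V_h$. Thus $d_r(v)$ is the least error with which $r$ vectors can represent the history.

## 3 The one-pass low-rank approximation

Let $X$ be a matrix with columns in $(V_h,\|\cdot\|_a)$, and let $\|X\|_F$ be its Frobenius norm. Write $\operatorname{tail}_r(X)$ for its Frobenius distance from the matrices of rank at most $r$. Fix $r\ge1$ and put $k=2r+1$.

**Step 1: Initialization.** Draw independent standard Gaussian matrices $\Theta$, with $k$ columns, and $\Psi$, with $2k+1$ rows. The matrix $\Psi$ acts on coordinates in an $\mathscr A$-orthonormal basis.

**Step 2: Update.** Accumulate $Y=X\Theta$ and $Z=\Psi X$. Both are linear in $X$, so $X$ may arrive as a sum of rank-one terms and need not be stored.

**Step 3: Reconstruction.** Let $Q$ be an $\mathscr A$-orthonormal basis of the range of $Y$. Keep $\widetilde X=Q\,[(\Psi Q)^\dagger Z]$ in factored form.

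**Lemma 1** ([19, Theorem 4.3]). *For every fixed $X$, $\ \mathbb E\|X-\widetilde X\|_F^2\le4\operatorname{tail}_r(X)^2$.*

If $X$ has rank at most $k$, then $\widetilde X=X$ almost surely.

**Remark 1.** No orthonormal basis of $V_h$ is needed. Stacking the square roots of the element stiffness matrices gives an isometry $G$ from $(V_h,\|\cdot\|_a)$ into a Euclidean space, with $O(m)$ nonzero entries. One takes $\Psi$ to be a standard Gaussian matrix times $G$.

## 4 Load compression for the integro-differential equation

For each level $0\le\ell<\log_2N$, cut $\{1,\dots,N\}$ into consecutive intervals of length $2^{\ell+1}$. Let $\mathcal D_\ell$ be the set of their left halves. For $I\in\mathcal D_\ell$, let $I^+$ be the corresponding right half. Every pair $j<n$ lies in exactly one product $I\times I^+$. Define
$$
W_I=(w_{nj})_{n\in I^+,\,j\in I},\qquad X_I(v)=\Big[\sum_{j\in I}w_{nj}v^j\Big]_{n\in I^+}=[v^j]_{j\in I}\,W_I^\top .
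$$
We call $X_I(v)$ the *load* of $I$ on $I^+$. It has low rank as soon as either of its two factors does.

**Algorithm 1** (rank parameter $r$). Set $\widehat u_h^0=u_h^0$. For $n=1,\dots,N$:

1. Let $\widetilde g^n$ be the sum of the columns $\widetilde X_I(:,n)$ over all $I$ with $n\in I^+$.
2. Find $\widehat u_h^n\in V_h$ such that
$$
(\partial_t^+\widehat u_h^n,v)+\mathscr A(\widehat u_h^n,v)+\mathscr B(w_{nn}\widehat u_h^n+\widetilde g^n,v)=(f^n,v)\quad\forall v\in V_h. \tag{4.1}
$$
3. For each $I\ni n$ with $|I|>k$:
   - if $n=\min I$, draw fresh $\Theta_I,\Psi_I$, compute $W_I^\top\Theta_I$, and set $Y_I=0$;
   - add $\widehat u_h^n\,(W_I^\top\Theta_I)(n,:)$ to $Y_I$, and store $\Psi_I\widehat u_h^n$;
   - if $n=\max I$, form $Z_I=[\Psi_I\widehat u_h^j]_{j\in I}W_I^\top$ and reconstruct $\widetilde X_I$.
4. Discard the data of every $I$ with $n=\max I^+$.

For $|I|\le k$ we use the exact load $\widetilde X_I=X_I(\widehat u_h)$, evaluated from the last $2k$ snapshots.

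We count the cost of the memory term for $r\le m$, in exact arithmetic. One block is active on each level. It holds $O(r)$ vectors of length $O(m)$ and $O(r2^\ell)$ further numbers. The storage is therefore
$$
O\big(r(m\log N+N)\big). \tag{4.2}
$$

Each step costs $O(rm)$ per level. There are at most $N/k$ reconstructions, each costing $O(r^2m+r^2|I|)$. In addition, each $W_I$ and its transpose are applied to $O(r)$ scalar vectors. For convolution kernels these matrices are Toeplitz and the FFT applies. The work is therefore
$$
O(rmN\log N+rN^2)\ \text{ in general},\qquad O\big(rN\log N\,(m+\log N)\big)\ \text{ for convolution kernels}. \tag{4.3}
$$
For a general two-time kernel, reading the weights already costs order $N^2$.

## 5 Error estimate

### 5.1 Assumptions and main result

**Assumption 1.** The kernel satisfies (1.2) with $0<\beta<1/2$, and $|\mathscr B(v,w)|\le c_0\|v\|_a\|w\|_a$ on $H_0^1(\Omega)$.

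Decreasing $\beta$ only changes $M$, so the condition $\beta<1/2$ is no restriction. No sign or smallness condition is imposed on $K$. With $M_1=M/\beta$,
$$
|w_{nj}|\le M_1\,\Delta t\;t_{n-j+1}^{\beta-1}. \tag{5.1}
$$
Hence (2.1) and (4.1) are uniquely solvable when $c_0M_1\Delta t^\beta\le1/4$, which we always assume. Bounding row and column sums gives
$$
\|W_I\|_2\le\gamma_\ell:=M_1\beta^{-1}(2^{\ell+1}\Delta t)^\beta\quad(I\in\mathcal D_\ell),\qquad\sum_\ell\gamma_\ell\le C. \tag{5.2}
$$

We measure the compressibility of the loads and of the kernel by
$$
E_r(v)=\sum_\ell\Big(\Delta t\sum_{I\in\mathcal D_\ell}\operatorname{tail}_r(X_I(v))^2\Big)^{1/2},\qquad s_r(K)=\sum_\ell\max_{I\in\mathcal D_\ell}\sigma_{r+1}(W_I).
$$

Next we define the benchmark. An *$r$-vector evaluation* for a sequence $v$ consists of subspaces $S_0,\dots,S_{N-1}\subset V_h$ of dimension at most $r$ and outputs $g^n\in S_{n-1}$. The only rule is that a zero snapshot supplies no new direction:
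$$
S_n\subset S_{n-1}\quad\text{whenever }v^n=0.
$$
Its error is the $\ell^2$ norm of $\big(g^n-\sum_{j<n}w_{nj}v^j\big)_n$. Set
$$
\mathrm{Opt}_r(v)=\max_{\chi\in\{0,1\}^N}\ \inf\big\{\text{error of an $r$-vector evaluation for }(\chi_jv^j)_j\big\}.
$$

The competitor may know the kernel, the data and the mask $\chi$ in advance, and its scalar storage and work are free. The masks are essential, since otherwise it could place the answer in $S_{n-1}$.

Both families of methods in Section 1 fit this model. A linear recurrence on $r$ vectors that realizes weights $\widetilde w_{nj}$ shows that $\mathrm{Opt}_r(v)\le\|(w_{nj}-\widetilde w_{nj})_{j<n}\|_2\|v\|_{\ell^2}$. Projection onto a fixed subspace shows that $\mathrm{Opt}_r(v)\le Cd_r(v)$.

**Theorem 1.** *Under Assumption 1 there are $\tau_0,C>0$, depending only on $c_0,M,\beta,T$, with the following property. For $\Delta t\le\tau_0$, any data and any $r\ge1$, the output of Algorithm 1 satisfies*
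$$
\mathrm{err}_r:=\Big(\mathbb E\big[\max_n\|\widehat u_h^n-u_h^n\|^2+\|\widehat u_h-u_h\|_{\ell^2}^2\big]\Big)^{1/2}\le C\,E_r(u_h). \tag{5.3}
$$
*Consequently, for $r_1,r_2\ge0$ with $r_1+r_2\ge1$,*
$$
\mathrm{err}_{r_1+r_2}\le C\,s_{r_1}(K)\,d_{r_2}(u_h),\qquad\mathrm{err}_{2r}\le C\log N\ \mathrm{Opt}_r(u_h). \tag{5.4}
$$

The right-hand sides involve only the *uncompressed* solution. Nothing is assumed about the rank of the perturbed sequence $\widehat u_h$.

**Corollary 1.** *In the setting of Theorem 1, suppose that $|\partial_s^qK(t,s)|\le Mq!\,(t-s)^{\beta-1-q}$ for all $q\ge0$. Then, for any data and $0<\varepsilon<1/2$, Algorithm 1 achieves $\mathrm{err}_r\le\varepsilon\|u_h\|_{\ell^2}$ with $O(\log^2N\,\log(1/\varepsilon))$ stored spatial vectors.*

The hypothesis holds for the three kernels tested in [3]: $\ln(1+t-s)$, the tempered Abel kernel, and (1.3). No regularity of $\alpha$ is needed.

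### 5.2 Proof of Theorem 1

Put $z=\widehat u_h-u_h$. We first estimate one block, then control the feedback, and finally compare $E_r$ with the other quantities.

**Lemma 2.** *For $I\in\mathcal D_\ell$,*
$$
\big(\mathbb E\|\widetilde X_I-X_I(u_h)\|_F^2\big)^{1/2}\le2\operatorname{tail}_r(X_I(u_h))+3\gamma_\ell\Big(\mathbb E\sum_{j\in I}\|z^j\|_a^2\Big)^{1/2}.
$$

*Proof.* The matrices $\Theta_I,\Psi_I$ affect the solution only after step $\max I$. They are therefore independent of $X_I(\widehat u_h)$, and Lemma 1 applies conditionally:
$$
\mathbb E\|\widetilde X_I-X_I(\widehat u_h)\|_F^2\le4\,\mathbb E\operatorname{tail}_r(X_I(\widehat u_h))^2\le4\,\mathbb E\big(\operatorname{tail}_r(X_I(u_h))+\|X_I(z)\|_F\big)^2 .
$$
For $|I|\le k$ the left side is zero. The same bound shows, by induction on the time step, that all second moments are finite. Now use $X_I(\widehat u_h)-X_I(u_h)=X_I(z)$, Minkowski's inequality and (5.2). ∎

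**Lemma 3.** *Estimate (5.3) holds.*

*Proof.* Subtracting (2.1) from (4.1) gives
$$
(\partial_t^+z^n,v)+\mathscr A(z^n,v)=-\mathscr B(e^n,v),\qquad e^n=w_{nn}z^n+\sum_\ell e_\ell^n .
$$
Here $e_\ell$ equals $\widetilde X_I-X_I(u_h)$ on $I^+$ and vanishes on $I$, for each $I\in\mathcal D_\ell$. Testing with $z^n$ and summing yields
$$
\|z^n\|^2+\Delta t\sum_{j\le n}\|z^j\|_a^2\le c_0^2\,\Delta t\sum_{j\le n}\|e^j\|_a^2. \tag{5.5}
$$

Write $[v]_n=(\mathbb E\,\Delta t\sum_{j\le n}\|v^j\|_a^2)^{1/2}$. Let $H=2^p\le N$, and let $n$ be a positive multiple of $H$. If $I^+$ meets $[1,n]$, then $I\subset[1,n]$. If also $\ell\ge p$, then $\max I$ is a multiple of $H$ smaller than $n$, so $I\subset[1,n-H]$. The blocks of one level are disjoint, and Lemma 2 gives
$$
[e]_n\le2E_r(u_h)+\Big(M_1\Delta t^\beta+3\sum_{\ell<p}\gamma_\ell\Big)[z]_n+3\sum_{\ell\ge p}\gamma_\ell\,[z]_{n-H}. \tag{5.6}
$$

The coefficient of $[z]_n$ is at most $C_*(H\Delta t)^\beta$, where $C_*\ge M_1$ depends only on $M$ and $\beta$. Choose $\tau_0\le T$ with $c_0C_*\tau_0^\beta\le1/4$, and take the largest $H$ with $H\Delta t\le\tau_0$. By (5.5), $[z]_n\le c_0[e]_n$. Hence
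$$
[z]_n\le CE_r(u_h)+C[z]_{n-H}.
$$
After $N/H\le2T/\tau_0$ iterations we obtain $[z]_N\le CE_r(u_h)$. Then (5.6) gives $[e]_N\le CE_r(u_h)$. Since (5.5) holds for every realization and every $n$, (5.3) follows. ∎

**Lemma 4.** *For every sequence $v$, $\ E_{r_1+r_2}(v)\le s_{r_1}(K)\,d_{r_2}(v)$ and $E_{2r}(v)\le2\log_2N\ \mathrm{Opt}_r(v)$.*

*Proof.* Let $\dim S\le r_2$ and $e=v-\Pi_Sv$. Let $W_I'$ be a best approximation of $W_I$ of rank $r_1$. The matrix $X_I(\Pi_Sv)+[e^j]_{j\in I}W_I'^\top$ has rank at most $r_1+r_2$. Its distance from $X_I(v)$ is at most $\sigma_{r_1+1}(W_I)\|[e^j]_{j\in I}\|_F$. Summing over blocks proves the first bound.

For the second, fix $\ell$. Let $\chi$ vanish on every $I^+$ and equal an independent fair bit on each $I\in\mathcal D_\ell$. Put
$$
G_I(\chi)=\Big[\sum_{j<n}w_{nj}\chi_jv^j\Big]_{n\in I^+}.
$$
In any $r$-vector evaluation of the masked sequence, all outputs on $I^+$ lie in the single space $S_{\max I}$. Therefore
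$$
\Delta t\sum_{I\in\mathcal D_\ell}\operatorname{tail}_r(G_I(\chi))^2\le\mathrm{Opt}_r(v)^2 .
$$
Switching the bit of $I$ from $0$ to $1$ changes $G_I(\chi)$ by exactly $X_I(v)$. Since $\operatorname{tail}_{2r}(G-G')\le\operatorname{tail}_r(G)+\operatorname{tail}_r(G')$, averaging gives
$$
\operatorname{tail}_{2r}(X_I(v))^2\le4\,\mathbb E_\chi\operatorname{tail}_r(G_I(\chi))^2 .
$$
Thus each level contributes at most $2\,\mathrm{Opt}_r(v)$ to $E_{2r}(v)$. ∎

Lemmas 3 and 4 prove Theorem 1.

*Proof of Corollary 1.* Group the indices $j\in I$ according to $2^i\le\max I+1-j<2^{i+1}$. There are at most $\log_2N$ groups. The time cells of one group form an interval whose length is at most its distance from any $t_n$ with $n\in I^+$.

On that interval, replace $K(t_n,\cdot)$ by its Taylor polynomial of degree $q-1$ at the midpoint. The error is at most $2^{1-q}M(t_n-s)^{\beta-1}$. This approximates $W_I$ with rank at most $q\log_2N$ and error at most $2^{1-q}\gamma_\ell$. Hence $s_r(K)\le C2^{-q}$ for $r=q\log_2N$. Apply (5.4) with $r_2=0$. ∎

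## 6 General kernel case

If the kernel has no structure, the compression must come from the solution. For $v\in L^2(0,T;\mathcal X)$, with $\mathcal X$ a Hilbert space, let
$$
d_r(v)=\inf_{\dim S\le r}\|v-\Pi_Sv\|_{L^2(0,T;\mathcal X)},\qquad\operatorname{rank}_\varepsilon(v)=\min\{r:d_r(v)\le\varepsilon\}.
$$
For $u_h$, viewed as a step function, we take $\mathcal X=(V_h,\|\cdot\|_a)$ as before. For the exact solution we take $\mathcal X=L^2(\Omega)$ and assume
$$
|\mathscr B(v,w)|\le c_0\|v\|\,\|\mathcal Aw\|\qquad\forall v\in H_0^1(\Omega),\ w\in D(\mathcal A). \tag{6.1}
$$
On a convex domain with Lipschitz coefficients, (6.1) follows from integration by parts and $H^2$ regularity.

**Theorem 2.** *Let Assumption 1 hold and $0<\varepsilon\le1/10$. Suppose that the initial value has energy norm at most $1$, and that the forcing takes values in the unit ball of an $r_0$-dimensional subspace of $L^2(\Omega)$. Then the bound*
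$$
\operatorname{rank}_\varepsilon\le(r_0+1)\exp\big(C\sqrt{L\log L}\big)
$$
*holds in the following two cases:*

*(a) for $u_h$, with $L=\log(N/\varepsilon)$, if $\Delta t\le\tau_0$;*

*(b) for $u$, with $L=\log(1/\varepsilon)$, if (6.1) holds.*

*The constant $C$ depends only on $c_0,M,\beta,T$ and the least eigenvalue $\lambda_*$ of $\mathcal A$.*

Since $s_0(K)\le C$, part (a) combines with (5.4), (4.2) and (4.3) to give the following.

**Corollary 2.** *Under the hypotheses of Theorem 2(a), with $r_0$ and $p>0$ fixed, Algorithm 1 achieves $\mathrm{err}_r\le CN^{-p}$ with storage $(m+N)N^{o(1)}$. The memory term costs $(mN+N^2)N^{o(1)}$ operations in general and $mN^{1+o(1)}$ for convolution kernels.*

We prove (a) and (b) together, writing $u$ for either solution. Let $A$ and $B$ be the continuous or discrete operators of $\mathscr A$ and $\mathscr B$. Then $A\ge\lambda_*$ is self-adjoint on $\mathcal X$. The operator $\mathcal C=A^{-1}B$ has norm at most $c_0$, both on $\mathcal X$ and in the energy norm.

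Let $D$ be the time derivative or backward difference, with zero initial value, and put
$$
R_\lambda=\lambda(D+\lambda)^{-1},\qquad R=A(D+A)^{-1}.
$$
Each $R_\lambda$ is a causal convolution with a nonnegative kernel of mass at most one. Let $\mathcal K$ be the scalar memory operator. By (5.1), its kernel is bounded by $M_1|t-s|^{\beta-1}$ in both cases. With $f$ projected onto $V_h$ in case (a), the equation reads
$$
u=u_0+Rg,\qquad g=A^{-1}f-u_0-\mathcal C\mathcal Ku. \tag{6.2}
$$

**Lemma 5.** *We have $\|u\|_{L^2(0,T;H_0^1)}\le C$. In the continuous problem with $f=0$, replace $\mathcal B$ by $\theta\mathcal B$ with $\theta\in\mathbb C$. Then the solution is*
$$
u_\theta=\sum_{q\ge0}(-\theta)^qu^{(q)},\qquad u^{(q)}=(R\,\mathcal C\mathcal K)^qe^{-tA}u_0 .
$$
*It is entire in $\theta$, and in the same norm $\|u^{(q)}\|\le C^{q+1}$ and $\|u_\theta\|\le Ce^{C|\theta|^{1/\beta}}$. These bounds also hold for complex kernels satisfying (1.2).*

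*Proof.* Use the time weight $e^{-\omega t}$, or $e^{-\omega t_n}$. Expanding in eigenfunctions of $A$ shows that $R$ has norm at most one. By Young's inequality, $\mathcal K$ has norm at most $M_1(\Delta t^\beta+\Gamma(\beta)\omega^{-\beta})$, where $\Delta t=0$ in the continuous case. Thus (6.2) is a contraction with factor $1/2$ for large $\omega$. With $\theta\mathcal B$, take $\omega=C(1+|\theta|)^{1/\beta}$. ∎

The next lemma says that the memory operator reduces the approximation error at an additive cost in rank.

**Lemma 6.** *For $J\ge1$, $\ d_{r+J}(\mathcal Kv)\le CJ^{-\beta}d_r(v)$.*

*Proof.* The operator $\mathcal K$ maps $S$-valued functions to $S$-valued functions. It therefore suffices to show $d_J(\mathcal Ke)\le CJ^{-\beta}\|e\|$ for $e=v-\Pi_Sv$. Split the kernel at $|t-s|=T/J$. The near part has operator norm at most $CJ^{-\beta}$. Each row of the far part has $L^2(0,T)$ norm at most $CJ^{1/2-\beta}$.

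The map $\varphi\mapsto\int_0^T\varphi e\,ds$ has Hilbert–Schmidt norm $\|e\|$. Its $(J+1)$st singular value is thus at most $J^{-1/2}\|e\|$. Apply this map to the rows of the far part. For every $t$, the result is within $CJ^{-\beta}\|e\|$ of the span of the first $J$ left singular vectors. ∎

The parabolic solve has a multiplicative cost in rank. Let $P$ be the spectral projection of $A$ onto $(0,\Lambda]$, where $\Lambda=2^{\nu-2}\lambda_*$ and $\nu\ge2$ is an integer. In case (a), assume $\Lambda\ge4/\Delta t$ and put $R'=R$. In case (b), put $R'=RP$.

**Lemma 7.** *For $q\ge1$, $\ d_{\nu qr}(R'g)\le2\nu\,d_r(g)+2\nu\,2^{-q}\|g\|$.*

*Proof.* Split $P$ into the projections $P_\mu$ onto $(\mu/2,\mu]$, for $\mu=\lambda_*,2\lambda_*,\dots,\Lambda$. The resolvent identity gives
$$
RP_\mu=\sum_{i\ge0}R_\mu^{\,i+1}\otimes\frac A\mu\Big(1-\frac A\mu\Big)^iP_\mu .
$$
In case (a) we have $\|D\|\le2/\Delta t$, and so also $R(1-P)=\sum_{i\ge0}(-D)^i\otimes A^{-i}(1-P)$.

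There are at most $\nu$ series, and the $i$th term of each has norm at most $2^{-i}$. Keep the terms with $i<q$. The resulting operator has norm at most $2\nu$ and differs from $R'$ by at most $2\nu2^{-q}$. It maps $S$-valued functions to functions with values in a space of dimension at most $\nu q\dim S$. ∎

*Proof of Theorem 2.* In case (b), Lemma 5 gives
$$
\|u-u_0-R'g\|=\|(1-P)(u-u_0)\|\le C\Lambda^{-1/2}.
$$
In case (a) the left side is zero. In both cases $\|g\|\le C$. We can therefore choose $\nu,q\le CL$ so that (6.2) and Lemmas 6 and 7 give, for all $r$ and $J$,
$$
d_{r'}(u)\le C\nu J^{-\beta}d_r(u)+\varepsilon/4,\qquad r'=\nu q\,(r+J+r_0+2).
$$

Put $x=\sqrt{L\log L}\ge1$ and $J=\lceil(C\nu e^x)^{1/\beta}\rceil$. Then the factor in front of $d_r(u)$ is at most $e^{-x}$. Starting from $r=0$, after $i$ iterations the error is at most $Ce^{-ix}+\varepsilon/2$, and the rank is at most $2(J+r_0+2)(\nu q)^i$. Some $i\le CL/x+1$ makes the error at most $\varepsilon$. Since $\log J\le Cx$ and $i\log(\nu q)\le Cx$, the theorem follows. ∎

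## 7 Variable-order kernel case

We now show that Theorem 2(b) is sharp. On $\Omega=(0,\pi)^d$, with zero boundary values, consider
$$
u_t-\Delta u-\int_0^t\frac{(t-s)^{-\alpha(t)}}{\Gamma(1-\alpha(t))}\,\nabla\cdot\big(b(x_1)\nabla u(s)\big)\,ds=0,\qquad u_0=\sin x_1\cdots\sin x_d . \tag{7.1}
$$
For $b\equiv1$ this is the operator of [3, Example 3], and the solution has rank one for every $\alpha$.

**Theorem 3.** *Let $T>0$, let $d,\kappa\ge1$ be integers, let $0<\alpha_0<1$, and let $0<\rho<\min(\alpha_0,1-\alpha_0)$. There exist $c>0$ and real functions $\alpha,b$ with*
$$
\|\alpha-\alpha_0\|_{C^\kappa[0,T]}\le\rho,\qquad\|b-1\|_{C^\kappa[0,\pi]}\le\rho,
$$
*such that the solution of (7.1) satisfies*
$$
\operatorname{rank}_\varepsilon(u)\ge\exp\big(c\sqrt{L\log L}\big),\qquad L=\log(1/\varepsilon),
$$
*for all sufficiently small $\varepsilon$.*

Thus every approximation of this history to accuracy $\varepsilon$ in $L^2(0,T;L^2(\Omega))$ needs more basis vectors than any power of $L$. By Corollary 1, Algorithm 1 reproduces the scheme (2.1) for the same equation to root-mean-square accuracy $\varepsilon$ with $O(L^3)$ vectors, whenever $N$ is bounded by a power of $1/\varepsilon$.

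The idea of the proof is that $k$ passes through the memory term reach at least $k^k$ spatial modes. Small oscillations of $\alpha$ can excite these modes independently, at a total loss of $k^{-Ck^2}$ in amplitude.

There is no discretization in this section, and we reuse the letters $k,m,n$. The integer $k$ is large. Constants may depend on $T,d,\kappa,\alpha_0,\rho$, but not on $k$. The $C^\kappa$ norm is the largest supremum norm of a derivative of order at most $\kappa$.

### Step 1: The coefficient

Let $\Lambda_j=(j!)^3$. The frequencies of *level* $j\ge1$ are $\xi=\Lambda_ji$, with *digit* $j<i\le2j$. Set
$$
b_0(x_1)=1+\sum_\xi b_\xi\cos\xi x_1,\qquad b_\xi=\rho\,4^{-j}(2j\Lambda_j)^{-\kappa}\ \text{ on level }j .
$$
Then $\|b_0-1\|_{C^\kappa}\le\rho/2$, and $b_\xi\ge k^{-Ck}$ on the levels below $2k$. We will take $b=\theta b_0$ with $\theta$ close to $1$.

For $m\in\mathbb Z$, put $e_m=(2/\pi)^{d/2}\sin mx_1\sin x_2\cdots\sin x_d$ and $\lambda_m=m^2+d-1$. By scaling we may take $u_0=e_1$. The operator $B=-\nabla\cdot(b_0\nabla)$ satisfies
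$$
Be_m=\lambda_me_m+\sum_{\xi,\pm}B(m,m\pm\xi)\,e_{m\pm\xi},\qquad B(m,m')=\tfrac12b_{|m'-m|}(mm'+d-1).
$$
Hence the function $u^{(q)}$ of Lemma 5 is a sum over *paths* in $\mathbb Z$ that start at $1$ and make $q$ steps, each equal to $0$ or $\pm\xi$. The sum converges absolutely in $L^2(0,T;H_0^1)$, because $\sum b_\xi<\infty$. Define
$$
\mathcal M_k=\Big\{1+\sum_{j=k}^{2k-1}\Lambda_ji_j:\ j<i_j\le2j\Big\}.
$$

**Lemma 8.** *Let $k\ge5$ and $m=1+\sum\Lambda_ji_j\in\mathcal M_k$. A path from $1$ to $\pm m$ with at most $k$ steps ends at $m$. Its steps are the $k$ numbers $\Lambda_ji_j$, in some order.*

*Proof.* After a possible change of sign, the path runs from $\pm1$ to $m$. Let $D_j$ be the signed sum of its digits on level $j$, and put $i_j=0$ outside $[k,2k)$. Then $\sum_j\Lambda_j(D_j-i_j)\in\{0,2\}$. If the largest $j$ with $D_j\ne i_j$ satisfied $j\ge k$, we would have
$$
\Lambda_j\le2+2k\cdot2j\Lambda_{j-1}<j^3\Lambda_{j-1},
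$$
which is false. So $D_j=i_j\neq0$ for $k\le j<2k$. Each of these $k$ levels is therefore used exactly once, with step $+\Lambda_ji_j$. The starting point must then be $+1$. ∎

In particular, $m$ determines its digits. Hence $n=\#\mathcal M_k$ satisfies $k^k\le n\le(2k)^k$.

### Step 2: Selecting one path

Let
$$
\dot K(t)=\partial_\alpha\frac{t^{-\alpha}}{\Gamma(1-\alpha)}\Big|_{\alpha=\alpha_0},\qquad F_m(\tau)=\int_0^\tau\dot K(\tau-s)e^{-\lambda_ms}\,ds .
$$
Then $|F_m(\tau)|\le C(1+\tau)$, and
$$
\int_0^\infty e^{-z\tau}F_m(\tau)\,d\tau=\frac{z^{\alpha_0-1}\log z}{z+\lambda_m}\qquad(z>0). \tag{7.2}
$$

Near $t=0$ we have $\dot K(t)\sim t^{-\alpha_0}|\log t|/\Gamma(1-\alpha_0)$. Choose $T_0\le\min(T,1)$ such that $\dot K>0$ on $(0,T_0]$. Then $F_1\ge c>0$ on $[T_0/2,T_0]$. Divide the interval
$$
\mathcal J_k=[T_0(1-2^{-k}),\ T_0(1-2^{-k-1})]
$$
into $n$ *windows* of equal length $(k+4)\delta$. For large $k$, $\delta\ge k^{-2k}$.

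Fix $m\in\mathcal M_k$ with digits $i_j$. Its increasing path is $m_p=1+\sum_{j=k}^{k+p-1}\Lambda_ji_j$, for $0\le p\le k$. The possible successors of $m_{p-1}$ on a $k$-step path to $\mathcal M_k$ lie in
$$
\mathcal N_p=\{m_{p-1}+\Lambda_ji:\ k+p-1\le j<2k,\ j<i\le2j\}.
$$

**Lemma 9.** *There is $C_1\ge3$ such that the following holds for large $k$, with $\eta=k^{-C_1k}$. For every $m\in\mathcal M_k$ and $1\le p\le k$, there is a smooth real $\psi_p$ supported in $[\eta,\delta]$, with $\|\psi_p\|_{C^{2\kappa+2}}\le k^{Ck}$, such that*
$$
\int\psi_pF_{m_p}=1,\qquad\int\psi_pF_\mu=0\quad\text{for }\mu\in\mathcal N_p\setminus\{m_p\}.
$$

*Proof.* The set $\mathcal N_p$ has at most $2k^2$ elements, and $k^{5k}\le\lambda_\mu\le k^{Ck}$ on it. The entries of the inverse of the Cauchy matrix $\big(1/(\lambda_\mu+\lambda_\nu)\big)_{\mu,\nu\in\mathcal N_p}$ have modulus
$$
\frac{4\lambda_\mu\lambda_\nu}{(\lambda_\mu+\lambda_\nu)\pi_\mu\pi_\nu},\qquad\text{where }\ \pi_\mu=\prod_{\nu\ne\mu}\frac{|\lambda_\mu-\lambda_\nu|}{\lambda_\mu+\lambda_\nu}\ge\prod_{\nu\ne\mu}\frac{|\mu-\nu|}{\mu+\nu}.
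$$
The last inequality uses $\mu\nu\ge d-1$.

An element of level $j$ lies in $[(j+1)\Lambda_j,(2j+1)\Lambda_j]$. In the last product, the at most $2k$ factors from the level of $\mu$ are each at least $1/(8k)$. Every other factor is at least $1-4/k^3$. So $\pi_\mu\ge\frac12(8k)^{-2k}$, and the inverse matrix has norm at most $k^{Ck}$.

Take a cutoff $0\le\zeta\le1$ supported in $[\eta,\delta]$ and equal to one on $[2\eta,\delta/2]$, with $|\zeta^{(i)}|\le C_i\eta^{-i}$. Put
$$
\psi^\mu(\tau)=\zeta(\tau)\,e^{-\lambda_\mu\tau}\lambda_\mu^{1-\alpha_0}/\log\lambda_\mu .
$$
By (7.2),
$$
\int\psi^\mu F_\nu=\frac1{\lambda_\mu+\lambda_\nu}+O\big(\lambda_\mu(\eta+e^{-\lambda_\mu\delta/2})\big).
$$
Here $\lambda_\mu\delta\ge k^{3k}$, and none of the constants so far depends on $C_1$. For large $C_1$, this perturbed matrix is therefore invertible, with inverse of norm at most $k^{Ck}$. The corresponding linear combination of the $\psi^\mu$ is the required $\psi_p$. ∎

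### Step 3: One new direction in each window

Put $v^{(k)}=\dot K*u^{(k)}$, where $*$ denotes causal convolution in time.

**Lemma 10.** *Let $k$ be large and let $\mathcal I$ be a window of $\mathcal J_k$. Let $\alpha$ be prescribed before $\mathcal I$ with $|\alpha-\alpha_0|\le\rho$, and let $\mathbf c\in\mathbb R^{\mathcal M_k}$ be a unit vector. There are smooth real $a,\varphi$, supported in the interior of $\mathcal I$, with $\|a\|_{C^\kappa}\le\rho/k$ and $\|\varphi\|_{L^2}\le1$, that have the following property. If $\alpha=\alpha_0+a$ on $\mathcal I$, then*
$$
\mathbf y=\Big(\int\varphi(t)\,(v^{(k)}(t),e_m)\,dt\Big)_{m\in\mathcal M_k}\quad\text{satisfies}\quad|\mathbf c\cdot\mathbf y|\ge k^{-Ck^2}.
$$

*Proof.* For $t_0<\dots<t_k$, define
$$
H(t_0,\dots,t_k)=F_1(t_0)\sum c_{\mu_k}\prod_{p=1}^kB(\mu_{p-1},\mu_p)\,F_{\mu_p}(t_p-t_{p-1}),
$$
where the sum runs over the paths $1=\mu_0,\mu_1,\dots,\mu_k\in\mathcal M_k$.

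*(i) A test function for $H$.* Choose $m$ with $|c_m|\ge n^{-1/2}$, and take the functions $\psi_p$ of Lemma 9. Let $t_*$ be the left end of $\mathcal I$. Take a bump $\varphi_0$ supported in $[t_*+\delta,t_*+2\delta]$, with $\int\varphi_0F_1=1$ and $\|\varphi_0\|_{C^\kappa}\le k^{Ck}$. Put
$$
\Phi=\varphi_0(t_0)\prod_{p=1}^k\psi_p(t_p-t_{p-1}).
$$
On the support of $\Phi$, each $t_p$ lies in $\mathcal I$ at distance at least $\delta$ from its ends.

The contribution of each path to $\int\Phi H$ factors in the variables $t_0$ and $t_p-t_{p-1}$. Suppose a path first departs from $m_0,\dots,m_k$ at step $p$. By Lemma 8 it moves to $\mathcal N_p\setminus\{m_p\}$, so its $p$th factor is zero. Hence
$$
\Big|\int\Phi H\Big|=|c_m|\prod_{p=1}^kB(m_{p-1},m_p)\ge k^{-Ck^2}. \tag{7.3}
$$

*(ii) Separating the variables.* Take a smooth partition of unity $\{\chi_i\}$ on $\mathbb R$, with supports of diameter at most $\eta/3$ and $\|\chi_i\|_{C^\kappa}\le C\eta^{-\kappa}$. Choose it so that at most $C/\eta$ supports meet $\mathcal I$. It splits $\Phi$ into at most $(C/\eta)^{k+1}$ nonzero pieces $\Phi\prod_p\chi_{i_p}(t_p)$. Since $t_p-t_{p-1}\ge\eta$ on the support of $\Phi$, the supports of $\chi_{i_0},\dots,\chi_{i_k}$ in each piece are disjoint, in increasing order, and interior to $\mathcal I$.

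Write each $\psi_p$ as a Fourier integral with frequency $\omega_p$, and set $\omega_0=\omega_{k+1}=0$. Each piece becomes an integral of products of the one-variable functions
$$
\chi_{i_p}(t_p)\,e^{\mathrm i(\omega_p-\omega_{p+1})t_p},
$$
with an extra factor $\varphi_0$ when $p=0$. Their $C^\kappa$ norms are at most $k^{Ck}(1+|\omega_p|)^\kappa(1+|\omega_{p+1}|)^\kappa$. By Lemma 9,
$$
\int|\widehat\psi_p(\omega)|(1+|\omega|)^{2\kappa}\,d\omega\le k^{Ck}.
$$

Thus $\Phi$ is a superposition, of total mass at most $k^{Ck^2}$, of products of functions with $C^\kappa$ norm at most one. Passing to real and imaginary parts costs a factor $2^{k+1}$. By (7.3), there are smooth real $a_0,\dots,a_k$, with $\|a_p\|_{C^\kappa}\le1$ and disjoint increasing supports interior to $\mathcal I$, such that
$$
\Big|\int H\prod_{p=0}^ka_p(t_p)\,dt_0\cdots dt_k\Big|\ge k^{-Ck^2}. \tag{7.4}
$$

*(iii) Choosing the order.* Put $\varphi=a_k$ and $a=(\rho/k)\sum_{p<k}z_pa_p$. Let $Z(z)=\mathbf c\cdot\mathbf y$. For complex $|z_p|\le2$ we have $|a|\le2\rho/k$, so the kernels satisfy (1.2) uniformly. Thus $Z$ is holomorphic there, and $|Z|\le C^k$ by Lemma 5.

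The supports of the $a_p$ are disjoint, so the memory operator has the form $\mathcal K|_{z=0}+\sum_p\mathcal K_p(z_p)$. Here $\mathcal K_p(0)=0$ and $\mathcal K_p'(0)w=(\rho/k)\,a_p\,(\dot K*w)$. The function $v^{(k)}$ contains exactly $k$ memory operators. In $\partial_{z_0}\cdots\partial_{z_{k-1}}Z(0)$, each of them therefore receives exactly one derivative. By causality, only the increasing order of the supports contributes.

On the mode $e_\mu$, a heat solve followed by convolution with $\dot K$ is convolution with $F_\mu$. Together with Lemma 8, this gives
$$
\partial_{z_0}\cdots\partial_{z_{k-1}}Z(0)=(\rho/k)^k\int H\prod_{p=0}^ka_p(t_p)\,dt_0\cdots dt_k .
$$

Let $P$ be the Taylor polynomial of $Z$ of total degree $k^3$. Cauchy's estimate for the homogeneous parts gives $|Z-P|\le C^k2^{-k^3}$ on $[-1,1]^k$. Bernstein's inequality states that $|q'(0)|\le\deg q\,\max_{[-1,1]}|q|$ for a polynomial $q$. Applying it to $P$ in each variable and using (7.4), we find
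$$
\max_{[-1,1]^k}|Z|\ge k^{-3k}(\rho/k)^kk^{-Ck^2}-C^k2^{-k^3}\ge k^{-C'k^2}.
$$
A maximizing real $z$ gives the required $a$. ∎

### Step 4: Proof of Theorem 3

We define $\alpha$ forward in time. Fix a large $k_0$, and put $\alpha=\alpha_0$ outside $\bigcup_{k\ge k_0}\mathcal J_k$. In the $i$th window of $\mathcal J_k$, apply Lemma 10 with $\mathbf c$ orthogonal to the vectors $\mathbf y_1,\dots,\mathbf y_{i-1}$ from the earlier windows of $\mathcal J_k$. This produces $\varphi_i$ and $\mathbf y_i$. By causality, later choices do not change $\mathbf y_i$. Each $\mathbf y_i$ has distance at least $k^{-Ck^2}$ from the span of its predecessors, so
$$
|\det[\mathbf y_1,\dots,\mathbf y_n]|\ge k^{-Cnk^2}. \tag{7.5}
$$
The perturbations have disjoint supports, which accumulate only at $T_0$, and their $C^\kappa$ norms tend to zero. Hence $\alpha\in C^\kappa$ and $\|\alpha-\alpha_0\|_{C^\kappa}\le\rho$.

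It remains to pass from the Taylor coefficient $u^{(k)}$ to a solution $u_\theta$. Define the $n\times n$ matrix
$$
Y_k(\theta)=\Big[\int\varphi_i(t)\,\big((\dot K*u_\theta)(t),e_m\big)\,dt\Big]_{m\in\mathcal M_k,\ 1\le i\le n}.
$$
By Lemma 8, $Y_k(\theta)=(-\theta)^k[\mathbf y_1,\dots,\mathbf y_n]+O(\theta^{k+1})$. Therefore
$$
h_k(\theta)=\frac{\det Y_k(\theta)}{(-\theta)^{nk}\det[\mathbf y_1,\dots,\mathbf y_n]}
$$
is entire, with $h_k(0)=1$.

On $|\theta|=k^\beta$, Lemma 5 gives $\|Y_k(\theta)\|_2\le e^{Ck}$. By (7.5) and the maximum principle,
$$
\log|h_k|\le Q:=Cnk^2\log k\qquad\text{for }|\theta|\le k^\beta .
$$
Let $\theta_1,\dots,\theta_J$ be the zeros of $h_k$ in $|\theta|<4$. Jensen's formula gives $J\le Q/\log(k^\beta/4)\le Cnk^2$.

Divide $h_k$ by the Blaschke factors $4(\theta-\theta_i)/(16-\bar\theta_i\theta)$. The quotient $g$ has no zeros in $|\theta|<4$, satisfies $\log|g|\le Q$ there, and has $|g(0)|\ge1$. Harnack's inequality for $Q-\log|g|$ gives $\log|g|\ge-2Q$ on $|\theta|\le2$. Hence
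$$
|h_k(\theta)|\ge e^{-2Q}\,6^{-J}\prod_{i=1}^J|\theta-\theta_i|\qquad(|\theta|\le2).
$$

Cartan's lemma [16, Lecture 11] states that $\prod_i|\theta-\theta_i|\ge t^J$ outside a union of discs whose radii sum to at most $2et$. Take $t=k^{-2}$. The exceptional subsets of the real line then have summable measures. By the Borel–Cantelli lemma, almost every $\theta\in[1/2,2]$ satisfies
$$
|\det Y_k(\theta)|\ge k^{-Cnk^2}\qquad\text{for all large }k. \tag{7.6}
$$
Fix such a $\theta$ so close to $1$ that $b=\theta b_0$ satisfies $\|b-1\|_{C^\kappa}\le\rho$, and put $u=u_\theta$.

Let $\sigma_i(u)$ be the singular values of the map $\varphi\mapsto\int_0^T\varphi u\,dt$. The functions $\varphi_i$ are orthogonal with norms at most one, the $e_m$ are orthonormal, and $\dot K\in L^1(0,T)$. Hence $\sigma_i(Y_k)\le C\sigma_i(u)\le C$. By (7.6),
$$
\sigma_{\lceil n/2\rceil}(u)\ge k^{-Ck^2}.
$$

Since $d_r(u)\ge\sigma_{r+1}(u)$, we have $\operatorname{rank}_\varepsilon(u)\ge k^k/2$ whenever $k$ is large and $Ck^2\log k<L$. Take $k=\lfloor c'\sqrt{L/\log L}\rfloor$ with $c'$ small. Then $k^k/2\ge\exp(c\sqrt{L\log L})$ for all small $\varepsilon$. ∎

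## 8 Conclusion

Compressing the load lets a single algorithm use the structure of the kernel and of the solution at once, without being told which is present. For forcing of finite rank, the low-rank assumption of [3] holds for every kernel satisfying (1.2), with rank $N^{o(1)}$ at polynomial accuracy. The history need not have polylogarithmic rank, however, even for variable-order equations with nearly constant order and coefficient.

Our analysis is restricted to linear problems, uniform backward Euler steps and exact arithmetic, and we report no numerical experiments. We do not know whether a deterministic method satisfies (5.4), or what the best constant in the exponent of Theorem 2 is.
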